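\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\hd}{\mathrm{hd}}
\newcommand{\TMD}{\mathrm{TMD}}
\newcommand{\kl}{k_{\mathrm{leak}}}

\title[A speed limit for wind turbine towers]{A speed limit for the stabilization of wind turbine towers with one actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

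\begin{abstract}
We study a wind turbine tower which has the same bending properties in the fore-aft and side-side planes and carries a hydrostatic transmission with at least two sources of loss. If a damper acts only in the fore-aft direction, the energy decay rate $t^{-1}$ of Fkirine and Paunonen cannot be improved. If the nacelle has different moments of inertia in the two planes and a necessary non-resonance condition holds, one obliquely mounted tuned mass damper gives the rate $t^{-2}$. Under the same assumptions we prove that this is the best worst-case rate among all single actuators and all controls which keep the energy below a fixed multiple of its initial value, and we compute the optimal constant. For large times, a damper with explicit parameters needs less than $2.06$ times as long as the best such control without energy overshoot. If the two moments of inertia are equal, no single actuator with bounded overshoot improves on $t^{-1}$.
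\end{abstract}

\maketitle

\section{Introduction}
A monopile wind turbine tower is a round tube, and it bends in the same way in every horizontal direction. The nacelle on top of it has no such symmetry, since its moments of inertia for fore-aft and side-side rotation are in general different. The two planes of vibration are usually analysed separately, each with its own damping mechanism. A damper moving on an oblique track acts on both planes, but it reaches the motion across its track only through the asymmetry of the nacelle.

In this paper we determine how fast one actuator can remove energy from the whole tower. Fkirine and Paunonen \cite{FP} obtained the decay $o(t^{-1})$ for the energy of classical solutions, in the fore-aft plane with static feedback or a tuned mass damper (TMD), and in the side-side plane with a hydrostatic transmission. They proposed the TMD as an alternative to active control because the two upper bounds agree. We compare the TMD with \emph{all} controls which use one actuator, and this requires lower bounds that do not depend on a feedback law.

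Our model $\Sigma$ consists of the two planar models of \cite{FP}, written for one tower. The fore-aft displacement $w^{(1)}$ and the side-side displacement $w^{(2)}$ satisfy the SCOLE equations
\begin{subequations}\label{eq:tower}
\begin{align}
&\rho(x)w^{(j)}_{tt}(x,t)=-(EI(x)w^{(j)}_{xx}(x,t))_{xx},\quad (x,t)\in(0,1)\times[0,\infty),\\
&w^{(j)}(0,t)=0,\quad w^{(j)}_x(0,t)=0,\\
&mw^{(j)}_{tt}(1,t)-(EIw^{(j)}_{xx})_x(1,t)=\ee_j u(t),\\
&J_jw^{(j)}_{xtt}(1,t)+EI(1)w^{(j)}_{xx}(1,t)=\mathcal T_j(t).\label{eq:torque}
\end{align}
\end{subequations}
The density $\rho$ and the rigidity $EI$ are strictly positive functions in $C^4[0,1]$, and $m,J_1,J_2>0$ are the mass and the moments of inertia of the nacelle. The force $u$ acts along a track with direction $\ee=(\cos\theta,\sin\theta)^T$. The torques are $\mathcal T_1=0$ and $\mathcal T_2=(D_p+D_m)P+B_p\Omega_p-B_m\Omega_m$. With $\eta=w^{(2)}_{xt}(1,\cdot)$, the pump speed $\Omega_p$, the motor speed $\Omega_m$ and the pressure $P$ of the transmission satisfy
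\begin{subequations}\label{eq:hydro}
\begin{align}
J_T(\dot\Omega_p+\dot\eta)&=-B_p\Omega_p-D_pP,\\
J_G(\dot\Omega_m-\dot\eta)&=D_mP-B_m\Omega_m,\\
C_h\dot P&=D_p\Omega_p-D_m\Omega_m-\kl P.
\end{align}
\end{subequations}
The inertias $J_T,J_G$, the displacements $D_p,D_m$ and the fluid capacitance $C_h$ are positive. \emph{We assume throughout that at least two of the loss coefficients $B_p,B_m,\kl\ge0$ are positive.} Our stabilization results also require the non-resonance condition \eqref{eq:H}, which says that every fore-aft mode displaces the nacelle. It is necessary for stabilization by the force $u$, and it excludes at most countably many values of $J_1$.

Our first main result concerns passive damping. Theorem~\ref{thm:hd} shows that the side-side plane has exactly the energy decay rate $t^{-1}$, so no fore-aft force can give the whole tower a better rate. In contrast, Theorem~\ref{thm:TMD} shows that if $J_1\ne J_2$, $\sin2\theta\neq0$ and \eqref{eq:H} holds, then one TMD gives the whole tower exactly the rate $t^{-2}$.

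Our second and principal result is that no single actuator does better. Let $\N_\Lambda(t)$ be the smallest energy norm at time $t$ which one actuator can guarantee for all classical initial states of unit size, if the energy is never to exceed $\Lambda^2$ times its initial value (Definition~\ref{def:N}). The actuator may be of any type and may be located anywhere. The control may be arbitrarily large and may depend in any way on the initial state and on $t$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that if $J_1\neq J_2$ and \eqref{eq:H} holds, then for every $\Lambda\ge1$
\begin{equation}\label{eq:main}
\lim_{t\to\infty}t\,\N_\Lambda(t)=\frac{1}{|\sigma|}\max_{0\le\tau\le\pi/2}\tau\bigl(\cos\tau-\sqrt{\Lambda^2-1}\,\sin\tau\bigr),
\end{equation}
where $\sigma$ is the explicit multiple of $J_1^{-1}-J_2^{-1}$ in \eqref{eq:const}. The limit is attained by a force on the track $\theta=\pi/4$. A TMD on this track with the damping coefficient
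\begin{equation}\label{eq:dstar}
d_*=m^2\sqrt{\frac{EI(1)}{\rho(1)}}\;\Bigl|\frac1{J_1}-\frac1{J_2}\Bigr|
\end{equation}
comes within a factor $2.06$ of the limit for $\Lambda=1$ (Corollary~\ref{cor:factor}). If $J_1=J_2$, then $\N_\Lambda(t)^2\gtrsim t^{-1}$, so in this case no single actuator with bounded overshoot improves the rate of \cite{FP}.

In \eqref{eq:main} the worst initial state depends on $t$. Our third main result, Theorem~\ref{thm:fixed}, concerns fixed initial states and places no restriction on the overshoot. Under the assumptions of Theorem~\ref{thm:TMD}, for every actuator and every $\beta\in(0,1)$ there is a finite energy state for which the TMD gives the energy decay $O(t^{-2\beta})$, while no control through that actuator gives $o(t^{-2\beta})$.

These results come from a coincidence of two scales. The high frequencies of $\Sigma$ occur in pairs, and the two frequencies near $\omega$ differ by about $2|\sigma|/\omega$. One actuator misses one combination of the two modes, and it must wait for the beat between them. A damper at the nacelle damps the other combination at a rate which is also of order $1/\omega$, so it keeps pace with the beat.

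Strong stability of planar SCOLE models was studied in \cite{LM,ZW}, and TMDs for monopile towers in \cite{TZZ}. In one plane, higher-order feedback gives exponential stability \cite{Rao,Guo}, whereas \eqref{eq:main} excludes this for two planes and one actuator. The work closest to ours is \cite{FP}, which builds on \cite{NPS}. It was continued in \cite{FP2}, on observer-based polynomial stabilization, and in \cite{Zhou}, which analyses the resolvent estimate of \cite{FP} and leaves its optimality open. Sharp rates for a given linear damping are studied in \cite{CPSST}, and a beam oscillating in two planes is strongly stabilized with two controls in \cite{Zuyev}. Close frequencies are a well-known obstruction in simultaneous control \cite{TW,AM}. The differential inequality behind our lower bound is a variant of the Mandelstam--Tamm argument \cite{MT}. We are not aware of earlier lower bounds for these models which hold for all controls.

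Section~\ref{sec:abstract} reduces the computation of decay rates to a matrix problem. Section~\ref{sec:passive} treats the transmission and the TMD, and Section~\ref{sec:active} treats arbitrary controls.

\textbf{Notation.} Hilbert spaces are complex, $|\cdot|$ is the Euclidean norm, and $R(\lambda,A)=(\lambda-A)^{-1}$. For $b\in X$ we write $b^*z=\langle z,b\rangle$. A matrix is Hurwitz if its eigenvalues have negative real parts. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Finally, $Z=\diag(1,-1)$ and $\ee^\perp=(-\sin\theta,\cos\theta)^T$.

\section{Preliminary results on decay rates of abstract systems}\label{sec:abstract}
Let $A_0$ be a skew-adjoint operator with compact resolvent on a Hilbert space $X$. We assume that $X$ is the orthogonal sum of finite-dimensional subspaces $X_n$, $n\in\mathbb Z$, each spanned by eigenvectors of $A_0$, and we denote the orthogonal projections by $\Pi_n$. The spaces $X_n$ with $n\ne0$ have a common dimension $k$, and we identify them with $\C^k$ using fixed orthonormal bases. We also assume that there are numbers $\omega_n=-\omega_{-n}>0$, $n\geq1$, such that
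\begin{equation}\label{eq:gap}
\omega_{n+1}-\omega_n\asymp n\quad(n\ge1),\qquad \sup_{n\neq0}\|(A_0-i\omega_n)\Pi_n\|<\infty.
\end{equation}
In particular, $|\omega_n|\asymp n^2$ and $\omega_{n+1}/\omega_n\to1$. Let $V$ be bounded, let $\T$ be the semigroup generated by $A=A_0+V$, and put $\varepsilon_n=\|V\Pi_n\|+\|\Pi_nV\|$.

The following lemma is a quantitative form of the classical similarity argument for quadratically close projections, see \cite[Sec.~V.4.5]{Kato}.

\begin{lemma}\label{lem:block}
There exist $N$ and a boundedly invertible operator $W$, with $W-I$ compact, such that $W^{-1}\T(t)W$ is block diagonal with respect to the spaces $X_*=\bigoplus_{|n|\le N}X_n$ and $X_n$, $|n|>N$. Its block on $X_n$ is $e^{tA_n}$, where
\begin{equation}\label{eq:block}
A_n=\Pi_nA|_{X_n}+O(\varepsilon_n^2/|n|),\qquad\text{and}\qquad \Pi_nW^{-1}=\Pi_n+O(\varepsilon_n/|n|).
\end{equation}
The operators $Q_n=W\Pi_nW^{-1}$, $|n|>N$, are Riesz projections of $A$. For every $b\in X$ there are $h_n\in D(A)$ such that
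\begin{equation}\label{eq:hn}
(i\omega_n-A)h_n=(I-Q_n)b,\qquad \|h_n\|\lesssim |n|^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma_n$ be the circle with centre $i\omega_n$ and radius $c|n|$. If $c>0$ is small and $|n|$ is large, then by \eqref{eq:gap} these circles bound disjoint discs, $\Gamma_n$ encloses exactly the eigenvalues of $A_0$ belonging to $X_n$, and $\|R(\lambda,A_0)\|\lesssim|n|^{-1}$ on $\Gamma_n$. A Neumann series gives the same bound for $R(\lambda,A)$. Let $Q_n$ be the Riesz projection of $A$ for $\Gamma_n$ and let $F_n=Q_n-\Pi_n$. Integrating
\[
R(\lambda,A)-R(\lambda,A_0)=R(\lambda,A)VR(\lambda,A_0)=R(\lambda,A_0)VR(\lambda,A)
\]
over $\Gamma_n$ gives $\|F_n\|\lesssim|n|^{-1}$ and $\|F_n\Pi_n\|+\|\Pi_nF_n\|\lesssim\varepsilon_n/|n|$. Since $Q_n^2=Q_n$,
\begin{equation}\label{eq:F}
F_n=F_n\Pi_n+\Pi_nF_n+F_n^2.
\end{equation}
By orthogonality and the Cauchy--Schwarz inequality, the sum over $|n|>N$ of each term on the right converges in norm and is $O(N^{-1/2})$. Let $\Pi_*$ be the orthogonal projection onto $X_*$. Then
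\[
Q_*=I-\sum_{|n|>N}Q_n=\Pi_*-\sum_{|n|>N}F_n
\]
is a projection which commutes with $\T(t)$, and $Q_*Q_n=Q_nQ_*=0$. Define
\[
W=Q_*\Pi_*+\sum_{|n|>N}Q_n\Pi_n=I+(Q_*-\Pi_*)\Pi_*+\sum_{|n|>N}F_n\Pi_n.
\]
The operator $W-I$ is compact, and its norm is less than one if $N$ is large. We have $W\Pi_n=Q_nW$ and $W\Pi_*=Q_*W$, so $W^{-1}\T(t)W$ is block diagonal.

By \eqref{eq:F}, the operator $G_n=\Pi_nQ_n|_{X_n}$ equals $I-\Pi_nF_n^2|_{X_n}=I+O(\varepsilon_n^2/n^2)$. The identity $G_n\Pi_nW^{-1}=\Pi_nQ_n$ now gives the second estimate in \eqref{eq:block}. Applying $\Pi_n$ to the identity $AQ_n=Q_nA_n$ on $X_n$ gives
\[
G_n(A_n-i\omega_n)=(A_0-i\omega_n)G_n+\Pi_nV|_{X_n}+\Pi_nVF_n|_{X_n}.
\]
The last term is $O(\varepsilon_n^2/|n|)$, and the first estimate follows. Finally, the vectors $h_n=\frac1{2\pi i}\int_{\Gamma_n}(\lambda-i\omega_n)^{-1}R(\lambda,A)b\,d\lambda$ satisfy \eqref{eq:hn}.
\end{proof}

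Suppose that $S(t)$ are uniformly bounded block diagonal operators and that each block tends to zero as $t\to\infty$. Then $S(t)$ and $S(t)^*$ tend to zero strongly, and therefore
\begin{equation}\label{eq:compact}
\|KS(t)\|+\|S(t)K\|\to0\quad\text{for every compact operator }K.
\end{equation}
For this reason the similarity $W$ does not affect the constant in the next result.

\begin{theorem}\label{thm:abstract}
Assume that $A$ is dissipative and has no eigenvalues on $i\R$. Let $\alpha>0$, and assume that $M_n=|\omega_n|^\alpha(A_n-i\omega_n)$ converges to a Hurwitz matrix $M$ as $n\to\infty$ and to its complex conjugate as $n\to-\infty$. Then $\T$ is a strongly stable contraction semigroup, $\|\T(t)z_0\|=o(t^{-1/\alpha})$ for $z_0\in D(A)$, and for every compact operator $K$
\[
\lim_{t\to\infty}t^{1/\alpha}\|\T(t)A^{-1}(I+K)\|=\max_{\tau\ge0}\tau^{1/\alpha}\|e^{\tau M}\|.
\]
\end{theorem}

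\begin{proof}
The generator $A$ is dissipative and has compact resolvent. Hence $\T$ is contractive, $A$ is invertible, and every block of $W^{-1}AW$ is Hurwitz. Each block of $S(t)=t^{1/\alpha}W^{-1}\T(t)A^{-1}W$ therefore tends to zero. Since $i\omega_nA_n^{-1}\to I$, the norm of the block on $X_n$ is
\[
(1+o(1))\,\tau^{1/\alpha}\|e^{\tau M_n}\|,\qquad \tau=t|\omega_n|^{-\alpha},
\]
as $|n|\to\infty$, uniformly in $t$. For large $|n|$ we have $\|e^{\tau M_n}\|\lesssim e^{-c\tau}$ with a fixed $c>0$, so these functions of $\tau$ converge to $\tau^{1/\alpha}\|e^{\tau M}\|$ uniformly on $[0,\infty)$. Since $\omega_{n+1}/\omega_n\to1$, for every $\tau>0$ we can choose $n=n(t)$ so that $t\omega_n^{-\alpha}\to\tau$. Thus $\|S(t)\|$ converges to the stated maximum, and $S(t)\to0$ strongly. The claims follow from \eqref{eq:compact} and the density of $D(A)$.
\end{proof}

\section{Polynomial stability of the tower model with passive damping}\label{sec:passive}
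We begin with one undamped plane with moment of inertia $J$. Its state space is $X^J=H^2_l(0,1)\times L^2(0,1)\times\C^2$, where $H^2_l(0,1)=\{f\in H^2(0,1):f(0)=f'(0)=0\}$, and
\[
\|(f,g,\xi,\eta)\|^2=\int_0^1\bigl(EI|f''|^2+\rho|g|^2\bigr)dx+m|\xi|^2+J|\eta|^2 .
\]
The generator is
\[
A^J(f,g,\xi,\eta)=\bigl(g,\,-\rho^{-1}(EIf'')'',\,m^{-1}(EIf'')'(1),\,-J^{-1}(EIf'')(1)\bigr),
\]
with the domain given by $f\in H^4$, $g\in H_l^2$, $\xi=g(1)$ and $\eta=g'(1)$. It is skew-adjoint \cite[Prop.~1.1]{GI} and has a compact inverse. Its eigenvalues are $\pm is_n(J)$, where $0<s_1(J)\le s_2(J)\le\cdots$ are the eigenfrequencies of
\begin{equation}\label{eq:eig}
\begin{gathered}
(EI\phi'')''=s^2\rho\phi,\qquad \phi(0)=\phi'(0)=0,\\
(EI\phi'')'(1)=-ms^2\phi(1),\qquad (EI\phi'')(1)=Js^2\phi'(1).
\end{gathered}
\end{equation}
We choose real eigenfunctions $\phi_n=\phi_n^J$, with $\phi_n(1)\ge0$, which are orthonormal for the form
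\begin{equation}\label{eq:mass}
\int_0^1\rho|\phi|^2dx+m|\phi(1)|^2+J|\phi'(1)|^2.
\end{equation}
The eigenvectors $\Phi^J_{\pm n}=2^{-1/2}(\phi_n/(\pm is_n),\phi_n,\phi_n(1),\phi_n'(1))$ then form an orthonormal basis of $X^J$. We put $q=(\rho/EI)^{1/4}$, $\ell=\int_0^1q\,dx$ and
\begin{equation}\label{eq:const}
\kappa=\frac{EI(1)q(1)}{\ell},\qquad \nu=\frac{2\kappa q(1)^2}{m^2},\qquad \sigma=\kappa\Bigl(\frac1{J_1}-\frac1{J_2}\Bigr).
\end{equation}

Results like (a) and (b) below go back to \cite{Guo,GI}. We give a proof because we need the exact constants and the uniformity in $J$.

\begin{lemma}\label{lem:spec}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] The eigenfrequencies are simple and $\phi_n'(1)\ne0$ for all $n$.
\item[\textup{(b)}] We have $s_{n+1}-s_n\asymp n$. Moreover, $s_n\phi_n(1)^2\to2\nu$ and $s_n^2\phi_n'(1)^2\to4\kappa/J^2$, uniformly for $J$ in compact subsets of $(0,\infty)$.
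\item[\textup{(c)}] Each $s_n(J)$ is strictly decreasing in $J$, and $s_n(J_1)^2-s_n(J_2)^2\to4\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\phi$ solve \eqref{eq:eig} with $\phi'(1)=0$. As a function of $1-x$, the vector $(\phi,-\phi',EI\phi'',-(EI\phi'')')$ solves a linear system with non-negative coefficients and initial value $\phi(1)(1,0,0,ms^2)$. Hence $|\phi(1)|\le|\phi(0)|=0$, and so $\phi=0$. A multiple eigenfrequency would have an eigenfunction with $\phi'(1)=0$, and this proves simplicity.

(b) Let $\mu=\sqrt s$ and $y=\int_0^xq$. The substitution $\phi=(q/\rho)^{1/2}f(y)$ leads to an equation $f''''+p_2f''+p_1f'+p_0f=\mu^4f$ with continuous coefficients $p_j$ independent of $\mu$. By Birkhoff's theorem \cite[\S4]{Nai}, for large $\mu$ and each $\zeta\in\{\pm1,\pm i\}$ this equation has a solution, continuous in $\mu$, with $f^{(j)}(y)=(\mu\zeta)^je^{\mu\zeta y}(1+O(\mu^{-1}))$ for $0\le j\le3$. Taking real and imaginary parts, we parametrize the real solutions linearly by $c\in\R^4$ so that
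\begin{equation}\label{eq:wkb}
\begin{aligned}
\frac{(\rho/q)^{1/2}\phi^{(j)}}{(\mu q)^j}&=c_1\cos(\mu y+\tfrac{j\pi}2)+c_2\sin(\mu y+\tfrac{j\pi}2)\\
&\quad+c_3(-1)^je^{-\mu y}+c_4e^{-\mu(\ell-y)}+O(|c|/\mu).
\end{aligned}
\end{equation}
In the two conditions at $x=1$ the terms containing $s^2=\mu^4$ dominate. After scaling, the four boundary conditions read
\[
\left[\begin{pmatrix}1&0&1&0\\0&1&-1&0\\ \cos\mu\ell&\sin\mu\ell&0&1\\-\sin\mu\ell&\cos\mu\ell&0&1\end{pmatrix}+O(\mu^{-1})\right]c=0,
\]
uniformly for $J$ in compact sets. Thus every eigenfunction with large $\mu$ has
\[
c=c_3\bigl[(-1,1,1,-\sin\mu\ell)+O(\mu^{-1})\bigr],\qquad \cos\mu\ell=O(\mu^{-1}).
\]
For $j=2$ and $j=3$, the right-hand side of \eqref{eq:wkb} at $x=1$ is then $c_3(-2\sin\mu\ell+O(\mu^{-1}))$. The exact boundary conditions give
\[
\phi(1)^2=\frac{4c_3^2EI(1)q(1)^3}{m^2s}(1+O(\mu^{-1})),\qquad
\phi'(1)^2=\frac{4c_3^2EI(1)q(1)}{J^2s^2}(1+O(\mu^{-1})).
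\]
The form \eqref{eq:mass} equals $c_3^2(\ell+O(\mu^{-1}))$, so $c_3^2\to1/\ell$ for normalized eigenfunctions. This proves the two limits. They are uniform in $J$, because $s_n(J)$ is non-increasing in $J$ by the min-max principle.

The determinant of the boundary conditions is real, continuous in $\mu$, and equal to $\pm2\cos\mu\ell+O(\mu^{-1})$. It therefore has a zero within $O(1/j)$ of $(j+\frac12)\pi/\ell$ for every large integer $j$. Two such zeros near the same point would give two normalized eigenfunctions with $c_3>0$ whose difference is $o(1)$ in the form \eqref{eq:mass}, contradicting orthogonality. Hence $\sqrt{s_n}=(n+n_0+\frac12)\pi/\ell+O(1/n)$ for an integer $n_0$, and $s_{n+1}-s_n\asymp n$.

(c) Equip $H^2_l(0,1)$ with the inner product $\int EIf''\overline{g''}$. The numbers $s_n^{-2}$ are the eigenvalues of the compact self-adjoint operator defined by \eqref{eq:mass}, with unit eigenvectors $\phi_n/s_n$. The operator is affine in $J$ and its eigenvalues are simple, so $\partial_Js_n^{-2}=\phi_n'(1)^2/s_n^2>0$. By (b),
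\[
s_n(J_1)^2-s_n(J_2)^2=\int_{J_1}^{J_2}s_n^2\phi_n'(1)^2\,dJ\to\int_{J_1}^{J_2}\frac{4\kappa}{J^2}\,dJ=4\sigma.\qedhere
\]
\end{proof}

\subsection{Hydrostatic transmission}
The state of the transmission is the vector $(\Omega_p+\eta,\Omega_m-\eta,P)\in\C^3$, and we give its coordinates the weights $J_T$, $J_G$ and $C_h$. The side-side plane with $u=0$ is then described by an operator $A_\hd=\diag(A^{J_2},0)+V_\hd$ on $X_\hd=X^{J_2}\times\C^3$. Here $V_\hd$ is a matrix acting on $\eta$ and the three coordinates of the transmission. By \eqref{eq:torque} and \eqref{eq:hydro},
\begin{equation}\label{eq:diss}
\re\langle A_\hd z,z\rangle=-B_p|\Omega_p|^2-B_m|\Omega_m|^2-\kl|P|^2 .
\end{equation}

\begin{theorem}\label{thm:hd}
The operator $A_\hd$ has no spectrum on $i\R$, and its semigroup satisfies
\[
\lim_{t\to\infty}t\,\|\T_\hd(t)A_\hd^{-1}\|^2=\frac{J_2^2}{4e\kappa(B_p+B_m)}.
\]
\end{theorem}

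\begin{proof}
Let $A_\hd z=isz$ with $s\in\R$. By \eqref{eq:diss}, two of the numbers $\Omega_p,\Omega_m,P$ vanish. We also have
\[
isJ_T(\Omega_p+\eta)=-B_p\Omega_p-D_pP,\qquad (isC_h+\kl)P=D_p\Omega_p-D_m\Omega_m.
\]
If $s\ne0$, the second equation shows that all three vanish, and the first gives $\eta=0$. If $s=0$, the velocity of the tower vanishes, so $\eta=0$, and the two equations again show that all three vanish. The tower component of $z$ thus lies in $\ker(is-A^{J_2})$ and has $\eta=0$. By Lemma~\ref{lem:spec}(a), $z=0$.

We apply Section~\ref{sec:abstract} with $X_0=\C^3$, $X_n=\operatorname{span}\{\Phi^{J_2}_n\}$ and $\omega_n=s_n(J_2)$ for $n\ge1$. Lemma~\ref{lem:spec}(b) gives $\varepsilon_n=O(|\omega_n|^{-1})$, and $\Pi_nV_\hd|_{X_n}=-\frac12(B_p+B_m)\phi_{|n|}'(1)^2$. Hence Theorem~\ref{thm:abstract} applies with $\alpha=2$ and $M=-2\kappa(B_p+B_m)/J_2^2$. It remains to note that $\max_{\tau\geq0}\tau e^{2\tau M}=(2e|M|)^{-1}$.
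\end{proof}

\begin{rmk}
The decay $o(t^{-1})$ is stated in \cite[Thm.~4.1]{FP} for $J_2=J_T=J_G=1$ under the weaker loss condition $B_p+B_m>0$. This condition is not sufficient, which is the reason for our standing assumption. Take any tower and let $J_2=J_T=J_G=C_h=1$, $B_p=\kl=0$ and $B_m>0$. Let $(s,\phi)$ be an eigenpair of \eqref{eq:eig} for $J=4$, and choose $D_m=s/\sqrt2$ and $D_p=2D_m$. Then
\[
w^{(2)}(x,t)=\phi(x)\cos st,\qquad\Omega_p=\eta,\qquad\Omega_m=0,\qquad P=-\dot\eta/D_m
\]
satisfy \eqref{eq:hydro}. They give $\mathcal T_2=-3\dot\eta$, so \eqref{eq:tower} holds for $j=2$ and $u=0$. This solution is periodic. Its frequency is a double zero of the polynomial $n(s)$ in the proof given in \cite{FP}.
\end{rmk}

\subsection{Oblique tuned mass damper}
The full model $\Sigma$ has the form
\[
\dot z(t)=Az(t)+b_\theta u(t),\qquad A=\diag(A^{J_1},A_\hd),
\]
on $X=X^{J_1}\times X_\hd$, and its energy is $E(t)=\frac12\|z(t)\|^2$. The vector $b_\theta\in X$ is determined by the property that $b_\theta^*z$ is the velocity of the nacelle along the track. The operator $A$ is dissipative, and it is invertible by Theorem~\ref{thm:hd}.

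From now on we use Section~\ref{sec:abstract} with $A_0=\diag(A^{J_1},A^{J_2},0)$, $X_0=\C^3$, the bases $(\Phi_n^{J_1},\Phi_n^{J_2})$ of $X_n$, and $\omega_n=\frac12(s_n(J_1)+s_n(J_2))$ for $n\geq 1$. By Lemma~\ref{lem:spec}, condition \eqref{eq:gap} holds, and as $|n|\to\infty$
\begin{equation}\label{eq:pairs}
A_0|_{X_n}=i\omega_n+\omega_n^{-1}(i\sigma Z+o(1)),\qquad \Pi_nb_\theta=(\nu/|\omega_n|)^{1/2}(\ee+o(1)).
\end{equation}

A TMD on the track with mass $m_1>0$, stiffness $k_1>0$ and damping coefficient $d>0$ is described by
\begin{equation}\label{eq:TMD}
u=k_1\zeta_1+d(\zeta_2-b_\theta^*z),\qquad\dot\zeta_1=\zeta_2-b_\theta^*z,\qquad m_1\dot\zeta_2=-u,
\end{equation}
where $\zeta_1$ is the extension of the spring and $\zeta_2$ is the velocity of the mass. The total energy is $E_\TMD=E+\frac12k_1|\zeta_1|^2+\frac12m_1|\zeta_2|^2$. We define
\[
\N_\TMD(t)=\sup\bigl\{(2E_\TMD(t))^{1/2}:\ z(0)\in D(A),\ \|Az(0)\|\le1,\ \zeta_1(0)=\zeta_2(0)=0\bigr\}.
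\]
Our non-resonance condition is
\begin{equation}\label{eq:H}
\phi_n^{J_1}(1)\ne0\quad\text{for all }n\ge1.\tag{H}
\end{equation}

\begin{theorem}\label{thm:TMD}
Assume that $J_1\ne J_2$, $\sin2\theta\ne0$ and \eqref{eq:H} holds. Then every solution of $\Sigma$ with the damper \eqref{eq:TMD} satisfies $E_\TMD(t)\to0$, classical solutions satisfy $E_\TMD(t)=o(t^{-2})$, and
\begin{equation}\label{eq:TMDlimit}
\lim_{t\to\infty}t\,\N_\TMD(t)=\max_{\tau\ge0}\tau\|e^{\tau M}\|\in(0,\infty),\qquad M=i\sigma Z-\nu d\,\ee\ee^T.
\end{equation}
The same conclusions hold, with $E$ in place of $E_\TMD$, for the feedback $u=-d\,b_\theta^*z$.
\end{theorem}

\begin{rmk}
If \eqref{eq:H} fails, one fore-aft mode is unaffected by $u$. Such a mode satisfies $\phi(0)=\phi'(0)=\phi(1)=(EI\phi'')'(1)=0$. The characteristic function of these boundary conditions is entire, independent of $J_1$ and non-zero at $s=0$. By the monotonicity in Lemma~\ref{lem:spec}(c), condition \eqref{eq:H} therefore fails for at most countably many $J_1$. For uniform towers these values are listed in \cite[Sec.~4]{Zhou}.
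\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:TMD}]
Let $\tilde A$ be the closed-loop operator on $X\times\C^2$ with the energy norm. For $\tilde z=(z,\zeta_1,\zeta_2)\in D(\tilde A)$ we have
\[
\re\langle\tilde A\tilde z,\tilde z\rangle=\re\langle Az,z\rangle-d|\zeta_2-b_\theta^*z|^2\le0.
\]
Let $\tilde A\tilde z=is\tilde z$ with $s\in\R$, so that $\zeta_2=b_\theta^*z$. If $s\ne0$, then \eqref{eq:TMD} gives successively $\zeta_1=0$, $u=0$ and $\zeta_2=0$. If $s=0$, then $b_\theta^*z=0$ and $u=0$, and again $\zeta_1=\zeta_2=0$. In both cases $Az=isz$ and $b_\theta^*z=0$. The side-side component of $z$ vanishes by Theorem~\ref{thm:hd}, and then the fore-aft component vanishes by \eqref{eq:H}, since $\cos\theta\ne0$.

We add the two coordinates of the damper to $X_0$ and extend $A_0$ by zero. For the perturbation $\tilde A-A_0$ we have $\varepsilon_n=O(|\omega_n|^{-1/2})$, and its compression to $X_n$ is $-d(\Pi_nb_\theta)(\Pi_nb_\theta)^*+O(\omega_n^{-2})$. By \eqref{eq:block} and \eqref{eq:pairs}, the convergence required in Theorem~\ref{thm:abstract} holds with $\alpha=1$ and with $M$ as in \eqref{eq:TMDlimit}. The matrix $M$ is dissipative. An eigenvector for an imaginary eigenvalue would be a multiple of $\ee^\perp$ and an eigenvector of $\sigma Z$, which is impossible since $\sigma\sin2\theta\ne0$. Thus $M$ is Hurwitz.

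If $\iota z=(z,0,0)$, then $\tilde A\iota-\iota A$ is bounded and has finite rank. Hence $\iota A^{-1}\iota^*=\tilde A^{-1}(I+K)$ with $K$ of finite rank, and all claims follow from Theorem~\ref{thm:abstract}. For the static feedback, an eigenvector of $A-db_\theta b_\theta^*$ with an imaginary eigenvalue again satisfies $b_\theta^*z=0$, and the rest of the proof is the same.
\end{proof}

\section{The speed limit for the tower model with one actuator}\label{sec:active}
We now replace $b_\theta$ by an arbitrary vector $b$ in the extrapolation space $X_{-1}$ of $A$, and we call $b$ an \emph{actuator}. Examples are forces and torques at the nacelle, distributed forces, point forces and moments, and the generator load torque. A \emph{trajectory} is a continuous $X$-valued function of the form
\[
z(t)=\T(t)z_0+\int_0^t\T(t-r)bu(r)\,dr,\qquad u\in L^1_{\mathrm{loc}}([0,\infty);\C),
\]
where $\T$ is the contraction semigroup generated by $A$.

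\begin{defn}\label{def:N}
For $\Lambda\ge1$ and $t>0$ let
\[
\N_\Lambda(t;b)=\sup_{\|Az_0\|\le1}\ \inf_z\|z(t)\|,\qquad \N_\Lambda(t)=\inf_{b\in X_{-1}}\N_\Lambda(t;b),
\]
where $z$ ranges over the trajectories with $z(0)=z_0$ and $\|z(r)\|\le\Lambda\|z_0\|$ for $0\le r\le t$.
\end{defn}

We write $\sigma_\theta=|\sigma\sin2\theta|$ and
\[
g_\Lambda(\tau)=\Lambda\sin\bigl(\max\{\arcsin\Lambda^{-1}-\tau,0\}\bigr),\qquad c(\Lambda)=\max_{\tau\ge0}\tau g_\Lambda(\tau).
\]
Thus $c(\Lambda)>0$ is the maximum in \eqref{eq:main}.

In this section $W$, $A_n$ and $Q_n$ are given by Lemma~\ref{lem:block} for the uncontrolled operator $A$, for which $\varepsilon_n=O(|\omega_n|^{-1})$. The projection $Q_n$ extends to a bounded operator from $X_{-1}$ to $X$, so we may define $b_n=W^{-1}Q_nb\in X_n$. Along a trajectory, $y_n=\Pi_nW^{-1}z$ satisfies $\dot y_n=A_ny_n+b_nu$. By \eqref{eq:block} and \eqref{eq:pairs},
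\begin{gather}
A_n=A_0|_{X_n}+O(\omega_n^{-2})=i\omega_n+\omega_n^{-1}(i\sigma Z+o(1)),\label{eq:An}\\
b_n=(\nu/|\omega_n|)^{1/2}(\ee+o(1))\quad\text{if }b=b_\theta.\label{eq:bn}
\end{gather}
Choose an orthonormal basis $(\psi_n,\chi_n)$ of $X_n$ with $\psi_n\perp b_n$. The control does not appear in the equation for $a_n(t)=e^{-i\omega_nt}\langle y_n(t),\psi_n\rangle$, which is
\begin{equation}\label{eq:dark}
\dot a_n(t)=e^{-i\omega_nt}\langle(A_n-i\omega_n)y_n(t),\psi_n\rangle .
\end{equation}
If $b$ is real, we can take $\psi_{-n}=\overline{\psi_n}$, and then the initial states in our lower bounds are real. For real $b$ and $z_0$, the real part of a trajectory is again a trajectory. The results below therefore also hold for the real system.

\subsection{Arbitrary actuators}
The lower bound does not require \eqref{eq:H}.

\begin{theorem}\label{thm:lower}
Let $\Lambda\ge1$.
\begin{enumerate}
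\item[\textup{(a)}] If $J_1\ne J_2$, then $\liminf_{t\to\infty}t\,\N_\Lambda(t)\ge c(\Lambda)/|\sigma|$.
\item[\textup{(b)}] If $J_1\ne J_2$ and $\sin2\theta\ne0$, then $\liminf_{t\to\infty}t\,\N_\Lambda(t;b_\theta)\ge c(\Lambda)/\sigma_\theta$.
\item[\textup{(c)}] If $J_1=J_2$, then $\liminf_{t\to\infty}t^{1/2}\N_\Lambda(t)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n$ be large and $z_0=(\psi_n+\psi_{-n})/\sqrt2$. Then $\|z_0\|=1$ and $\|Az_0\|=\omega_n+O(1)$. Consider a trajectory from $z_0$ with $\|z\|\le\Lambda$ on $[0,t]$, and put
\[
a=(|a_n|^2+|a_{-n}|^2)^{1/2},\qquad Y=(|y_n|^2+|y_{-n}|^2)^{1/2}.
\]
By \eqref{eq:block}, $a(0)=1+o(1)$ and $a\le Y\le(1+o(1))\|z\|$. These error terms, and the one in \eqref{eq:MT} below, tend to zero as $n\to\infty$ uniformly in $b$, $t$ and the trajectory.

We insert \eqref{eq:An} into \eqref{eq:dark} and expand $y_{\pm n}$ in the bases $(\psi_{\pm n},\chi_{\pm n})$. The diagonal terms $i\sigma\langle Z\psi_{\pm n},\psi_{\pm n}\rangle$ are imaginary and do not change $|a_{\pm n}|$. The Lipschitz function $a$ therefore satisfies, almost everywhere,
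\begin{equation}\label{eq:MT}
|\dot a|\le\omega_n^{-1}\bigl(\gamma_n\sqrt{Y^2-a^2}+o(1)Y\bigr),\qquad\gamma_n=|\sigma|\max_\pm|\langle Z\chi_{\pm n},\psi_{\pm n}\rangle|.
\end{equation}
We always have $\gamma_n\le|\sigma|$. If $b=b_\theta$, then \eqref{eq:bn} gives $\gamma_n\to|\sigma\langle Z\ee,\ee^\perp\rangle|=\sigma_\theta$.

Fix $\Lambda'>\Lambda$, and fix $\gamma>|\sigma|$ in case (a) and $\gamma>\sigma_\theta$ in case (b). For large $n$ we have $Y\le(\Lambda+\Lambda')/2$, so \eqref{eq:MT} implies $|\dot a|\le\gamma\omega_n^{-1}(\Lambda'^2-a^2)^{1/2}$. Hence $\arcsin(a/\Lambda')$ decreases by at most $\gamma t/\omega_n$ on $[0,t]$, and
\[
\|z(t)\|\ge g_{\Lambda'}(\gamma t/\omega_n)-o(1).
\]
Given $\tau>0$, choose $n=n(t)$ so that $\gamma t/\omega_n\to\tau$. Dividing the trajectory by $\|Az_0\|$ shows that the lower limit in (a) or (b) is at least $\tau g_{\Lambda'}(\tau)/\gamma$. We now let $\Lambda'$ and $\gamma$ decrease to their limits and maximize over $\tau$.

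If $J_1=J_2$, then $A_0|_{X_n}=i\omega_n$, so \eqref{eq:An} and \eqref{eq:dark} give $|\dot a|\le C\Lambda\omega_n^{-2}$ with $C$ independent of $b$. Let $n$ be the smallest positive integer with $\omega_n^2\ge4C\Lambda t$. For large $t$ we obtain $\|z(t)\|\ge1/2$ and $\|Az_0\|\lesssim t^{1/2}$, which proves (c).
\end{proof}

\subsection{Force control}
We next show that the constants in Theorem~\ref{thm:lower}(a) and (b) are optimal.

\begin{theorem}\label{thm:upper}
Assume that $J_1\ne J_2$, $\sin2\theta\ne0$ and \eqref{eq:H} holds. Then for every $\Lambda\ge1$
\[
\lim_{t\to\infty}t\,\N_\Lambda(t;b_\theta)=\frac{c(\Lambda)}{\sigma_\theta},\qquad\lim_{t\to\infty}t\,\N_\Lambda(t)=\frac{c(\Lambda)}{|\sigma|}.
\]
\end{theorem}

The proof uses the following lemma, which solves the problem for one pair of modes.

\begin{lemma}\label{lem:two}
Let $\sigma_\theta>0$, $\Lambda\ge1$ and $0<\epsilon<1$. There is $C_\epsilon$ with the following property. For all $x\in\C^2$, all $\tau_0\in[\epsilon,1/\epsilon]$ and either sign, there is $v\in C^1[0,1/\epsilon]$ with $\|v\|_{C^1}\le C_\epsilon|x|$ such that the solution of $y'=\pm i\sigma Zy+\ee v$, $y(0)=x$, satisfies
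\[
\max_{[0,1/\epsilon]}|y|\le(\Lambda+\epsilon)|x|,\qquad|y(\tau_0)|\le(g_\Lambda(\sigma_\theta\tau_0)+\epsilon)|x|.
\]
\end{lemma}

\begin{proof}
We may assume that $|x|=1$ and, replacing $\sigma$ by $-\sigma$ if necessary, that the sign is $+$. Write $y=\xi_1\ee^\perp+\xi_2\ee$. Then
\begin{equation}\label{eq:xi}
\xi_1'=-i\sigma(\xi_1\cos2\theta+\xi_2\sin2\theta),
\end{equation}
and every smooth function $\xi_2$ with $\xi_2(0)=\langle x,\ee\rangle$ is produced by a smooth control $v$. Write $\langle x,\ee^\perp\rangle=\Lambda e^{i\varphi}\sin\vartheta$ with $0\le\vartheta\le\arcsin\Lambda^{-1}$. Put $\tau_1=\min\{\tau_0,\vartheta/\sigma_\theta\}$ and $f(\tau)=\Lambda e^{i\varphi-i\sigma\tau\cos2\theta}$. The functions
\begin{align*}
\hat\xi_1(\tau)&=f(\tau)\sin(\vartheta-\sigma_\theta\min\{\tau,\tau_1\}),\\
\hat\xi_2(\tau)&=-i\sgn(\sigma\sin2\theta)f(\tau)\cos(\vartheta-\sigma_\theta\tau)\mathbf 1_{(0,\tau_1)}(\tau)
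\end{align*}
satisfy \eqref{eq:xi} almost everywhere. Moreover, $|\hat\xi_1|^2+|\hat\xi_2|^2\le\Lambda^2$, the function $|\hat\xi_1|$ is non-increasing, and $|\hat\xi_1(\tau_0)|\le g_\Lambda(\sigma_\theta\tau_0)$.

For $0<h<\epsilon$ let $\xi_2=\beta_0\langle x,\ee\rangle+\beta_1\hat\xi_2$. Here $\beta_0$ and $\beta_1$ are smooth functions with values in $[0,1]$, supported in $[0,h]$ and $(h,\tau_1)$ respectively, such that $\beta_0(0)=1$ and $\beta_1\to1$ pointwise on $(0,\tau_1)$ as $h\to0$. (If $\tau_1\le h$, then $\beta_1=0$.) Then $\xi_2(\tau_0)=0$ and $\xi_2\to\hat\xi_2$ in $L^1$, so $\xi_1\to\hat\xi_1$ uniformly. For small $h$ both required inequalities hold strictly. The same control $v$ then works in a neighbourhood of $(x,\tau_0)$. By compactness, finitely many controls suffice for all $|x|=1$ and all $\tau_0$, and this gives $C_\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
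Write $b=b_\theta$ and $L=c(\Lambda)/\sigma_\theta$. By Theorem~\ref{thm:lower} it suffices to prove that $\limsup_{t\to\infty}t\,\N_\Lambda(t;b)\le L$, since the second limit then follows by taking $\theta=\pi/4$. Fix $\delta>0$ and then a small $\epsilon>0$. For $\|Az_0\|\le1$ we use feedback for a time $\delta t$ and an open-loop control for a further time $t$. Constants may depend on $\delta$, but they depend on $\epsilon$ only where indicated. The terms $o(1)$ tend to zero as $t\to\infty$, for fixed $\delta$ and $\epsilon$, uniformly in $z_0$.

\emph{Step 1: feedback.} Let $\T_{\mathrm f}$ be the contraction semigroup generated by $A_{\mathrm f}=A-bb^*$, and let $z_1=\T_{\mathrm f}(\delta t)z_0$. If $\|z_1\|\le L/t$, we continue with $u=0$ and there is nothing more to prove. We therefore assume that
\begin{equation}\label{eq:big}
\|z_0\|\ge\|z_1\|>L/t.
\end{equation}
By the proof of Theorem~\ref{thm:TMD}, $\T_{\mathrm f}$ is strongly stable and $\|\T_{\mathrm f}(r)A_{\mathrm f}^{-1}\|\lesssim r^{-1}$. The semigroup property gives $\|\T_{\mathrm f}(r)A_{\mathrm f}^{-2}\|\lesssim r^{-2}$. We also have $\|A_{\mathrm f}z_0\|\lesssim1$ and $A_{\mathrm f}z_1=\T_{\mathrm f}(\delta t)Az_0-(b^*z_0)\T_{\mathrm f}(\delta t)b$. Since $A_{\mathrm f}-A_0$ is bounded, it follows that
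\begin{equation}\label{eq:z1}
\|z_1\|\lesssim t^{-1},\qquad\|A_{\mathrm f}^{-1}z_1\|\lesssim t^{-2},\qquad\|A_0z_1\|\le1+o(1).
\end{equation}

We claim that there is $\varrho<1$, independent of $\epsilon$ and $z_0$, such that for large $t$
\begin{equation}\label{eq:slack}
\|z_1\|\le\varrho\|z_0\|.
\end{equation}
By \eqref{eq:big} and $\|A_0z_0\|\lesssim1$, there is $K_0$ such that the spaces $X_n$ with $|\omega_n|>K_0t$ carry at most half of $\|z_0\|^2$. Let $S(r)$ be the block diagonal form of $\T_{\mathrm f}(r)$ from Lemma~\ref{lem:block}. By \eqref{eq:compact}, $\|S(r)-\T_{\mathrm f}(r)\|\to0$, so all blocks of $S(\delta t)$ have norm at most $1+o(1)$. As in the proof of Theorem~\ref{thm:abstract}, the blocks on $X_*$ and on the spaces $X_n$ with $|\omega_n|\le K_0t$ have norm at most $\|e^{\delta M/K_0}\|+o(1)$, where $M$ is the matrix in \eqref{eq:TMDlimit} with $d=1$. For $y\ne0$ the function $|e^{\tau M}y|^2$ is analytic, non-increasing and tends to zero, so it is strictly decreasing. Hence $\|e^{\delta M/K_0}\|<1$, and \eqref{eq:slack} follows.

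\emph{Step 2: restriction to frequencies of order $t$.} Let $\I=\{n:\epsilon t\le|\omega_n|\le t/\epsilon\}$, $x_n=\Pi_nz_1$ and $x=\sum_{n\in\I}x_n$. The part of $z_1$ at lower frequencies, including $X_0$, has norm at most $(\epsilon t+O(1))\|A_{\mathrm f}^{-1}z_1\|$. The part at higher frequencies has norm at most $(t/\epsilon-O(1))^{-1}\|A_0z_1\|$. Since $W-I$ is compact, $\|Wx-x\|=o(1)\|x\|$. Thus \eqref{eq:z1} gives
\begin{equation}\label{eq:window}
\|z_1-Wx\|\le\frac{C\epsilon+o(1)}t,\qquad\sum_{n\in\I}\omega_n^2|x_n|^2\le1+o(1).
\end{equation}

\emph{Step 3: the open-loop control.} For $n\in\I$, Lemma~\ref{lem:two} with the initial value $x_n$, the time $\tau_0=t/|\omega_n|$ and the sign of $n$ gives a control $v_n$ and a solution $\hat y_n$. We restart time at $z_1$ and use
\[
u(r)=\sum_{n\in\I}e^{i\omega_nr}u_n(r),\qquad u_n(r)=(\nu|\omega_n|)^{-1/2}v_n(r/|\omega_n|),\qquad0\le r\le t.
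\]
Splitting $b=Wb_n+(I-Q_n)b$ in the $n$th term, we obtain
\begin{equation}\label{eq:split}
z(r)=\T(r)(z_1-Wx)+W\sum_{n\in\I}\tilde y_n(r)+\sum_{n\in\I}R_n(r),
\end{equation}
where $\tilde y_n'=A_n\tilde y_n+b_ne^{i\omega_nr}u_n$, $\tilde y_n(0)=x_n$, and
\[
R_n(r)=\int_0^re^{i\omega_nr'}\T(r-r')(I-Q_n)b\,u_n(r')\,dr'.
\]
We write the equation for $e^{-i\omega_nr}\tilde y_n$ in the variable $\tau=r/|\omega_n|\in[0,1/\epsilon]$. By \eqref{eq:An} and \eqref{eq:bn}, its coefficients differ by $o(1)$ from those in Lemma~\ref{lem:two}. Gronwall's inequality gives
\[
|\tilde y_n(r)-e^{i\omega_nr}\hat y_n(r/|\omega_n|)|\le o(1)|x_n|,
\]
uniformly in $n\in\I$ and $r\in[0,t]$.

By \eqref{eq:hn}, the factor multiplying $u_n$ in $R_n$ is the derivative of $e^{i\omega_nr'}\T(r-r')h_n$ with respect to $r'$. Integration by parts gives, with constants depending on $\epsilon$,
\[
\|R_n(r)\|\le\|h_n\|\bigl(2\max|u_n|+t\max|u_n'|\bigr)\lesssim t^{-1/2}\,t^{-1/2}|x_n|.
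\]
For fixed $\epsilon$ the set $\I$ has $O(t^{1/2})$ elements. Hence the last sum in \eqref{eq:split} is $O(t^{-3/4})\|x\|=o(t^{-1})$.

\emph{Step 4: conclusion.} The vectors $\tilde y_n(r)$ are mutually orthogonal, and $W=I+o(1)$ on $\bigoplus_{n\in\I}X_n$. Therefore \eqref{eq:window} and \eqref{eq:split} give
\[
\|z(r)\|\le\Bigl(\sum_{n\in\I}|\hat y_n(r/|\omega_n|)|^2\Bigr)^{1/2}+\frac{C\epsilon+o(1)}{t},\qquad0\le r\le t.
\]
By Lemma~\ref{lem:two}, \eqref{eq:big} and \eqref{eq:slack}, this is at most $(\Lambda+C'\epsilon+o(1))\varrho\|z_0\|$. For small $\epsilon$ and large $t$ the whole trajectory thus satisfies $\|z\|\le\Lambda\|z_0\|$. At the final time we use $g_\Lambda(\sigma_\theta t/|\omega_n|)\le L|\omega_n|/t$, together with \eqref{eq:z1} and \eqref{eq:window}, and obtain $\|z(t)\|\le(L+C''\epsilon+o(1))/t$. Hence
\[
\limsup_{t\to\infty}\,(1+\delta)t\;\N_\Lambda((1+\delta)t;b)\le(1+\delta)(L+C''\epsilon).
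\]
Letting first $\epsilon\to0$ and then $\delta\to0$ completes the proof.
\end{proof}

The force of a TMD which starts from $\zeta_1=\zeta_2=0$ is an allowed control for $\Lambda=1$. The next result shows how little is lost by using it.

\begin{cor}\label{cor:factor}
Assume that $J_1\ne J_2$ and \eqref{eq:H} holds. Let $\theta=\pi/4$, let $d=d_*$ be as in \eqref{eq:dstar}, and let $m_1,k_1>0$ be arbitrary. Then for all sufficiently large $t$
\[
\N_\TMD(2.06\,t)<\N_1(t)\le\N_\TMD(t).
\]
\end{cor}

\begin{proof}
By \eqref{eq:const}, $\nu d_*=2|\sigma|$. The matrix $M+|\sigma|I=i\sigma Z-|\sigma|\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ is then nilpotent and has norm $2|\sigma|$, so $\|e^{\tau M/|\sigma|}\|=e^{-\tau}(\tau+\sqrt{1+\tau^2})$. By Theorems~\ref{thm:TMD} and~\ref{thm:upper},
\[
|\sigma|\,t\,\N_\TMD(t)\to\max_{\tau>0}f(\tau),\qquad|\sigma|\,t\,\N_1(t)\to\max_{0\le\tau\le\pi/2}\tau\cos\tau,
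\]
where $f(\tau)=\tau e^{-\tau}(\tau+\sqrt{1+\tau^2})$. The function $\log f$ is concave. Its derivative equals $1/255$ at $15/8$ and is negative at $2$. Hence $\max f\le\frac{15}2e^{-15/8}e^{1/2040}<1.151$. The second maximum is at least $0.86\cos0.86>0.561$, and $1.151/0.561<2.06$.
\end{proof}

\subsection{Controls with unrestricted overshoot}
For energy decay rates slower than $t^{-2}$ the obstruction is present for a single initial state, and no bound on the overshoot is needed.

\begin{theorem}\label{thm:fixed}
Let $b\in X_{-1}$ and $0<\beta<1$. There exists $z_0\in X$ such that every trajectory from $z_0$ satisfies $\limsup_{t\to\infty}t^{2\beta}E(t)>0$. Under the assumptions of Theorem~\ref{thm:TMD}, the solution of $\Sigma$ with the damper \eqref{eq:TMD} and the initial state $(z_0,0,0)$ satisfies $E_\TMD(t)=O(t^{-2\beta})$.
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the set of integers $\pm2^j$ with $2^j>N$, and let $z_0=W\sum_{n\in\mathcal S}|\omega_n|^{-\beta}\psi_n$. For positive $n\in\mathcal S$ we have $a_n(0)=\omega_n^{-\beta}$ and $|a_n|\lesssim\|z\|$. By \eqref{eq:An} and \eqref{eq:dark}, $|\dot a_n|\lesssim\omega_n^{-1}\|z\|$. Integration over $[0,\omega_n]$ gives
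\[
\omega_n^{-\beta}\lesssim\|z(\omega_n)\|+\frac1{\omega_n}\int_0^{\omega_n}\|z(r)\|\,dr.
\]
If $\|z(t)\|=o(t^{-\beta})$, then the right-hand side is $o(\omega_n^{-\beta})$, because $\beta<1$. This contradiction proves the first claim.

We have $\|AW\psi_n\|=\|WA_n\psi_n\|\lesssim|\omega_n|$. By contractivity and Theorem~\ref{thm:TMD}, the damped solution starting from $(W\psi_n,0,0)$ has norm at most $C\min\{1,|\omega_n|/t\}$. Since $|\omega_n|\asymp4^j$ for $n=\pm2^j$,
\[
E_\TMD(t)^{1/2}\lesssim\sum_{j\ge0}4^{-j\beta}\min\{1,4^j/t\}\lesssim t^{-\beta}.\qedhere
\]
\end{proof}

\end{document}
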